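# An Elementary Proof of the Conjugacy of Weighted Gamma Priors for Poisson Point Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Let the intensity measure of a Poisson point process on a complete separable metric space have a weighted gamma prior, with a finite shape measure and a positive scale function integrable with respect to it. Lo (1982) showed that the posterior given $n$ independent realizations is again weighted gamma. We derive this theorem, under the same hypotheses, from Bayes' formula for a single gamma variable. In each cell of a finite partition we condition on the proportions of the underlying gamma measure, so that only its total mass is unknown. After a rescaling, the posterior law of this mass does not involve the proportions, and the conditioning can be dropped.

## 1. Introduction and Preliminaries

### 1.1. Introduction

Let $\alpha$ be a finite measure on a complete separable metric space and $\beta$ a positive $\alpha$-integrable function. The weighted gamma prior $\mathscr P_{\alpha,\beta}$, which goes back to Dykstra and Laud (1981), is the law of a gamma random measure with shape $\alpha$ multiplied by $\beta$. The main theorem of Lo (1982), his Theorem 3.1, says that a Poisson sample $N_1,\dots,N_n$ changes $\alpha$ to $\alpha+\sum N_i$ and $\beta$ to $\beta/(1+n\beta)$. Our purpose is to give a simpler proof of that theorem. His separate result on the limiting posterior distribution is not considered here.

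For constant $\beta$ one can apply the scalar gamma–Poisson formula to the cells of a partition, much as Ferguson (1973) treats the Dirichlet process. This fails when $\beta$ varies within a cell, because the positions of the points then carry information about the intensity of the cell. Three methods are in use to get past this difficulty.

The proof in Lo (1982), credited there to Le Cam, computes the Laplace functionals of the prior, the model and the marginal process. It checks the proposed posterior against them, invokes the uniqueness theorem for such functionals, and iterates over the sample. Rafler (2012) makes the same kind of calculation. A second method, due to Lo and Weng (1989) and extended by James (2005), combines an exponential change of measure with a disintegration of Palm type. A third represents the prior by the Poisson process of its jumps, marks and thins that process, and handles fixed atoms separately; see Broderick, Wilson and Jordan (2018). The final calculations can be short, but each rests on a calculus for random measures that has to be set up first.

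We show that the scalar formula suffices for every $\beta$, once it is applied conditionally. The only calculations are the change of variables behind the Dirichlet distribution and one product of a gamma density with Poisson probabilities. There is no transform, Lévy measure or Palm formula, no limit over step functions $\beta$, and no induction on $n$. Atoms of $\alpha$ need no separate treatment.

The ingredients are classical. The independence of the sum and the proportions of gamma variables is the easy direction of the characterization of Lukacs (1955). Splitting a Poisson intensity into a total mass and a probability is familiar in Bayesian work; see Kottas and Sansó (2007). The closest argument known to us is that of Tsilevich, Vershik and Yor (2000, Sect. 11), who prove the Markov–Krein identity by integrating out the total mass of a gamma process with its proportions held fixed. What we add is the observation that the same conditioning, done cell by cell on a suitably rescaled measure, determines the whole posterior.

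In Sect. 2 we define the prior and prove the independence property. In Sect. 3 we prove the theorem. In Sect. 4 we recover two known consequences.

### 1.2. Some Facts on Random Measures

Let $X$ be a complete separable metric space with its Borel sets. Let $\Omega$ be the space of finite measures on $X$, with the σ-field $\mathscr M$ generated by the maps $m\mapsto m(A)$. For a measurable $f\ge 0$, we write $fm$ for the measure $A\mapsto\int_A f\,dm$.

A *partition event* is a set of the form
$$\{m:(m(A_1),\dots,m(A_k))\in H\},$$
where $A_1,\dots,A_k$ is a measurable partition of $X$ and $H$ is a Borel set. Since two partitions have a common refinement, these events form a field, and they generate $\mathscr M$. Hence:

**(U)** Two finite measures on $\mathscr M$ which agree on partition events are equal.

We use two textbook properties of the Poisson point process with finite intensity measure $\nu$ (Last and Penrose (2017), Chaps. 3 and 5).

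**(P1)** If $\nu\neq0$, the process is obtained by drawing a Poisson number of points with mean $\nu(X)$ and placing them independently with law $\nu/\nu(X)$.

**(P2)** Its restrictions to disjoint sets are independent Poisson point processes, whose intensities are the restrictions of $\nu$.

## 2. The Gamma Prior and Its Total Mass

For $a>0$ let $G(a)$ be the law on $(0,\infty)$ with density $t^{a-1}e^{-t}/\Gamma(a)$. Let $G(0)$ be the point mass at $0$.

**Definition 2.1.** Let $\alpha\in\Omega$. We write $\mu\sim\mathscr P_{\alpha,1}$ if, for every finite measurable partition $A_1,\dots,A_k$, the variables $\mu(A_j)$ are independent with laws $G(\alpha(A_j))$. For a measurable, $\alpha$-integrable $\beta:X\to(0,\infty)$, the law of $\beta\mu$ is denoted by $\mathscr P_{\alpha,\beta}$.

The existence of $\mathscr P_{\alpha,1}$ is standard (Kingman (1993), Chaps. 8 and 9) and is presupposed by the statement of the theorem. The measure $\beta\mu$ is almost surely finite, since its total mass has mean $\int\beta\,d\alpha$. The map $\alpha\mapsto\mathscr P_{\alpha,1}(B)$ is measurable for partition events $B$ by the definition, and so for all $B\in\mathscr M$ by the monotone class theorem.

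The next lemma is well known. We include its proof for completeness.

**Lemma 2.1.** *Let $\mu\sim\mathscr P_{\alpha,1}$ with $a=\alpha(X)>0$. Then the total mass $T=\mu(X)$, which has law $G(a)$, is independent of the proportions $D=\mu/T$.*

*Proof.* Take a partition and discard its $\alpha$-null cells, which almost surely carry no mass. Let $A_1,\dots,A_k$ be the remaining cells and put $a_j=\alpha(A_j)$. The substitution $\mu(A_j)=t\,d_j$, with $\sum d_j=1$, has Jacobian $t^{k-1}$. It turns the joint density of the $\mu(A_j)$ into a constant times
$$t^{a-1}e^{-t}\cdot\prod_{j=1}^k d_j^{\,a_j-1}.$$
Thus $T$ is independent of $(D(A_1),\dots,D(A_k))$. By (U) it is independent of $D$. □

## 3. The Posterior Distribution

Fix $\alpha$ and $\beta$ as in Definition 2.1, and let $n\ge1$. We realize the prior as $\nu=\beta\mu$ with $\mu\sim\mathscr P_{\alpha,1}$. Given $\mu$, let $\mathbf N=(N_1,\dots,N_n)$ consist of independent Poisson point processes with intensity measure $\nu$. Put
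$$S=N_1+\dots+N_n,\qquad \lambda=(1+n\beta)\mu .$$
Then
$$\nu=\frac{\beta}{1+n\beta}\,\lambda. \tag{3.1}$$
We therefore have to show that, given $\mathbf N$, the measure $\lambda$ has law $\mathscr P_{\alpha+S,1}$. We begin with its total mass.

**Lemma 3.1.** *Given $\mathbf N$, the variable $\lambda(X)$ has law $G(\alpha(X)+S(X))$.*

*Proof.* Put $a=\alpha(X)$. If $a=0$, then $\lambda=S=0$ almost surely and the claim holds. Otherwise write $\mu=TD$ as in Lemma 2.1, and let $b=\int\beta\,dD$, which lies in $(0,\infty)$ almost surely. Then
$$\nu(X)=bT,\qquad \nu/\nu(X)=\beta D/b,\qquad \lambda(X)=(1+nb)T.$$

Generate the sample by (P1). Given $(T,D)$, draw independent Poisson counts $K=(K_1,\dots,K_n)$, each with mean $bT$. Independently, draw an array $Y=(Y_{il})_{i\le n,\,l\ge1}$ of independent points with law $\beta D/b$. Set $N_i=\sum_{l\le K_i}\delta_{Y_{il}}$.

Now condition on $D$. This fixes $b$, and by Lemma 2.1 the law of $T$ is still $G(a)$. The array $Y$ is conditionally independent of $(T,K)$, because the law $\beta D/b$ does not involve $T$. By Bayes' formula, the density of $T$ given $(D,K,Y)$ is therefore proportional, as a function of $t$, to
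$$t^{a-1}e^{-t}\prod_{i=1}^n t^{K_i}e^{-bt}\;=\;t^{a+S(X)-1}\,e^{-(1+nb)t}. \tag{3.2}$$
So, given $(D,K,Y)$, the variable $\lambda(X)=(1+nb)T$ has law $G(a+S(X))$.

This law depends only on $\mathbf N$, which is a function of $(K,Y)$. By the tower property it is also the conditional law of $\lambda(X)$ given $\mathbf N$. □

The theorem follows by applying the lemma in each cell of a partition.

**Theorem 3.1** (Lo (1982)). *Let $\alpha$ be a finite measure on a complete separable metric space and let $\beta$ be positive and $\alpha$-integrable. Suppose that $\nu\sim\mathscr P_{\alpha,\beta}$ and that, given $\nu$, the processes $N_1,\dots,N_n$ are independent and Poisson with intensity measure $\nu$. Then*
$$\mathscr P_{\alpha+\sum_1^n N_i,\ \frac{\beta}{1+n\beta}}$$
*is a regular conditional distribution of $\nu$ given $N_1,\dots,N_n$.*

*Proof.* Fix a measurable partition $A_1,\dots,A_k$. Let $\alpha^j$, $\mu^j$ and $\mathbf N^j$ be the restrictions of $\alpha$, $\mu$ and $\mathbf N$ to $A_j$. By Definition 2.1 and (U), the $\mu^j$ are independent with laws $\mathscr P_{\alpha^j,1}$. By (P2), the pairs $(\mu^j,\mathbf N^j)$ are then independent, and the $j$th pair follows the model above with $\alpha^j$ in place of $\alpha$.

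Observing $\mathbf N$ is the same as observing $\mathbf N^1,\dots,\mathbf N^k$. Hence, by Lemma 3.1 applied to each pair, the variables $\lambda(A_j)$ are conditionally independent given $\mathbf N$, with laws $G(\alpha(A_j)+S(A_j))$. In other words,
$$P\{\mathbf N\in C,\ \lambda\in B\}=E\big[I_{\{\mathbf N\in C\}}\,\mathscr P_{\alpha+S,1}(B)\big] \tag{3.3}$$
for every measurable set $C$ of samples and every partition event $B$. For fixed $C$, both sides are finite measures in $B$, so (U) extends (3.3) to all $B\in\mathscr M$. Thus $\mathscr P_{\alpha+S,1}$ is a regular conditional distribution of $\lambda$ given $\mathbf N$.

By (3.1), $\nu$ is $\lambda$ multiplied by the fixed positive bounded function $\beta/(1+n\beta)$. Definition 2.1 now gives the stated law. □

*Remark.* The posterior is not guessed and then verified. Both updates can be read from (3.2): the counts raise the power of $t$, and the exponent singles out $(1+n\beta)\mu$ as the measure with unit scale.

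The following example shows why the rescaling is needed.

*Example 3.1.* Let $X=\{1,2\}$, let $\alpha$ be counting measure, and let $\beta(1)\ne\beta(2)$. The posterior mean of $\nu(X)$ is
$$\sum_{x=1}^2\frac{\beta(x)}{1+n\beta(x)}\,\big(1+S(\{x\})\big).$$
It depends on where the points fell, so the count $S(X)$ does not determine the posterior law of $\nu(X)$. It does determine that of $\lambda(X)$, which is $G(2+S(X))$.

## 4. Applications

*(a) Estimation of the Intensity Measure.* Given the sample, $\lambda$ has mean measure $\alpha+S$. Hence (3.1) gives the Bayes estimate of Lo (1982) under quadratic loss,
$$E\{\nu(A)\mid\mathbf N\}=\int_A\frac{\beta}{1+n\beta}\,d(\alpha+S).$$

*(b) Unequal Exposures.* Suppose that, given $\nu$, the $N_i$ are independent and Poisson with intensities $w_i\nu$, where the $w_i\ge0$ are known bounded measurable functions. Models of this multiplicative type are treated by Lo and Weng (1989). Put $w=\sum w_i$, $\lambda=(1+w\beta)\mu$ and $b_i=\int w_i\beta\,dD$.

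In the proof of Lemma 3.1, the count $K_i$ now has mean $b_iT$ and the points of $N_i$ have law $w_i\beta D/b_i$, with no points if $b_i=0$. Formula (3.2) holds with $\sum b_i$ in place of $nb$, and $\lambda(X)=(1+\sum b_i)T$. The rest of the argument is unchanged, and the posterior is $\mathscr P_{\alpha+S,\ \beta/(1+w\beta)}$.
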